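# Exponential Sample Gap and Hardness of Sampling-Based Stability Guarantees for Smooth Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven stability guarantees usually enclose an unknown vector field in a pointwise error tube and verify a Lyapunov inequality over the tube. This paper asks how much data that step wastes when derivatives of order two or higher are bounded and a given ball must be certified to lie in a region of attraction. In every fixed dimension $n\ge3$, we construct smooth systems for which $N$ samples imply stability, whereas every valid tube needs $\exp(N^\gamma)$ samples for some $\gamma>0$. This holds for any sample locations and any Lyapunov function. Moreover, deciding whether samples imply stability is coNP-hard already for $n=3$. Unless P = NP, no sound method always runs in time polynomial in the smallest sufficient number of samples. An exponential gap also holds for Gaussian process tubes with noisy data and a known prior mean. In the plane, for fields that are bounded away from zero outside the target and point into it, second-order tubes on uniform grids are optimal up to a polynomial.

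## 1 Introduction

A stability guarantee for a system known only through data must cover the states that were not sampled. The prevailing approach bounds the model error at each state and requires a Lyapunov function to decrease for every velocity within that bound [1–3]. Ito and Fujimoto [1] made the verification step accurate to second order in the sampling interval, for Gaussian processes (GPs), neural networks, and their compositions. Their aim was a guarantee with minimal conservativeness.

Smoothness, however, provides two kinds of information. It makes the error small at each state, and it forces the errors at nearby states to be almost equal. A pointwise tube retains only the first kind. To know whether minimal conservativeness is attainable, one must determine how much the second kind is worth.

Earlier work related to this question falls into three groups. Firstly, sample bounds are available for particular schemes, including learned certificates [4], recurrent Lyapunov functions [5], and a prescribed controller architecture [6]. They do not compare a method with the fewest samples that imply stability of a given system. Secondly, data informativity [7] makes such exact comparisons for linear systems. There, common Lyapunov functions are known to be conservative [8], and constant and time-varying perturbations have different stability radii [9]. Thirdly, robust stability is NP-hard when the dimension grows [10], and stability of exactly specified polynomial fields is undecidable [11, 12]. Basins can be robustly noncomputable on unbounded state spaces [13]. On bounded state spaces, in contrast, robustness to time-varying disturbances makes reachability decidable by discretization [14, 15]. These results do not settle the case of a bounded domain of fixed dimension, with smooth dynamics and a polynomially small margin against smooth model errors.

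This paper treats that case. Its contributions are as follows.

1. **Section 3.** For $n\ge3$, we construct smooth systems that measure their own model error and test it against a Boolean formula (Theorem 1). If the formula is unsatisfiable, the system tolerates every $C^1$ error of a polynomially small size, yet an exponentially small time-varying disturbance destabilizes it.

2. **Section 4.** For $n\ge3$, tubes can need exponentially more samples than necessary (Theorem 2). No efficient method removes this loss unless P = NP (Theorem 3). For planar systems with a lower bound on the speed and an inward flow at the target, the loss is polynomial (Theorem 4).

3. **Section 5.** The exponential gap persists for the squared exponential kernel used in [1], with noisy data and a known prior mean (Theorem 5).

Several ingredients are classical. Clocked differential equations that execute programs appear in [16]. Contraction followed by expansion causes the noise sensitivity of slow passage through a bifurcation [17]. Hiding a bump between samples is a standard lower-bound argument [18]. The idea that earlier passes of an orbit can expose a perturbation intended for a later pass is reminiscent of Gutierrez's example [19]. The planar proof uses rotated vector fields [20]. The main new ingredient is the automatic ranging mechanism of Lemma 3.

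***Remainder of this paper:*** Section 2 states the problems, and Section 3 gives the construction. Sections 4 and 5 apply it, and Section 6 concludes. Most proofs are in the appendices.

***Tips for readers:*** Sections 4 and 5 can be read directly after Section 3.1.

***Notation:***

- $|\cdot|$: the Euclidean norm or the induced operator norm
- $[y]_j$ and $\mathbf e_j$: the $j$th component of $y$ and the $j$th unit vector
- $\|g\|_p:=\max_{0\le j\le p}\sup_{x\in\mathbb R^n}|D^jg(x)|$
- $\#S$: the number of points in $S$

## 2 Problem setting

### 2.1 Target systems and data

Fix integers $n\ge2$ and $p\ge2$, and a bound $M\ge2$. Consider
$$\dot x=f(x),\qquad x\in\mathbb R^n,\qquad \|f\|_p\le1 .$$
The analyst knows only that $\|f\|_p\le M$, together with the values of $f$ on a finite set $S$. The case $p=2$ is the second-order setting. The consistent fields and their *tube* are
$$\mathcal G(f,S):=\{g\in C^p:\ \|g\|_p\le M,\ g=f\text{ on }S\},\qquad \mathbb F_{f,S}(x):=\{g(x):g\in\mathcal G(f,S)\}.$$

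Let $\mathbb X:=(-4,4)^n$ be the admissible region, $\mathbb X_{\rm A}:=\{|x|\le1\}$ the initial set, and $\mathbb X_{\rm T}:=\{|x|\le1/2\}$ the target.

**Definition 1 (Practical stability).** A differential equation or inclusion is *stable* if no solution starting in $\mathbb X_{\rm A}$ reaches $\partial\mathbb X$, and every such solution defined on $[0,\infty)$ lies in $\mathbb X_{\rm T}$ for all large times.

### 2.2 Main problems

**Definition 2 (Sample numbers).** Let $N_{\rm opt}(f)$ be the least $\#S$ such that every $g\in\mathcal G(f,S)$ is stable. Let $N_{\rm tube}(f)$ be the least $\#S$ such that $\dot x\in\mathbb F_{f,S}(x)$ is stable.

Clearly $N_{\rm opt}\le N_{\rm tube}$. In both definitions, $S$ may be chosen with full knowledge of $f$.

**Remark 1 (Methods covered).** Every pointwise model set that is valid for all consistent fields contains $\mathbb F_{f,S}$. A Lyapunov inequality that holds over such a set, as in [1, Proposition 1], holds along all solutions of the inclusion. Thus $N_{\rm tube}$ is a lower bound for all these methods, whatever the model, the Lyapunov function, and the discretization margins.

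***Problem 1 (Conservativeness):*** Is $N_{\rm tube}$ bounded by a polynomial in $N_{\rm opt}$?

***Problem 2 (Efficient certification):*** Can any sound method certify stability in time polynomial in $N_{\rm opt}$?

## 3 Proposed method: Systems that measure their own model error

### 3.1 Summary of the construction

A *formula* means a 3-CNF formula with three distinct variables in each clause. Satisfiability of such formulas is NP-complete [21]. Truth values are written as $\pm1$.

**Theorem 1 (Robust encoding of formulas).** For $n\ge3$ and $p\ge2$, there is a constant $C$ with the following property. Let $\varphi$ be a formula with $q$ variables and $c$ clauses, and let $m\ge\max\{q,c\}$ be an integer. There is a $C^\infty$ field $f=f_{\varphi,m}$ with $f(0)=0$ and $\|f\|_p\le1$ that satisfies (i) and (ii). It can be evaluated in time polynomial in $m$ and the number of input and output bits.

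(i) Suppose that $\varphi$ is unsatisfiable. Then every $C^1$ field $g$ with $|g-f|\le m^{-C}$ and $|Dg-Df|\le m^{-C}$ on $\mathbb X$ is stable. If also $g(0)=0$, its solutions from $\mathbb X_{\rm A}$ converge to $0$.

(ii) For every $S$ with $\#S+1\le e^{m/(p+2)}$, there are fields $g_a$, $a\in\{\pm1\}^q$, such that $g_a=f$ on $S$, the difference $g_a-f$ is parallel to $\mathbf e_3$, and
$$\|g_a-f\|_p\le m^Ce^{-m/(p+2)}.$$
Call a solution *escaping* if it starts in $\mathbb X_{\rm A}$ and reaches the boundary of $[-5,5]^n$ by time $m^C$. If $a$ satisfies $\varphi$, then $g_a$ has an escaping solution. For every $\varphi$, some solution that switches among the fields $g_a$ is escaping.

*Proof.* See Section 3.4. ∎

**Remark 2 (Idea of Theorem 1).** The state passes repeatedly through $q$ *necks*, each of which contracts by $e^{-m}$ and then expands by $e^m$. Up to a small relative error, a time-invariant model error acts on a neck as a translation, and this translation is the same on every pass. The system reads it as a truth value. A time-varying disturbance can instead supply different truth values for different clauses.

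The difficulty is that the translation may be exponentially large. It could then corrupt the record of which clause is being tested. The system therefore approaches the center of each neck one scale at a time and retreats whenever it detects the translation.

### 3.2 Details of the system

In this section and Appendices A–C, *polynomial* means at most $m^{C'}$, where $C'$ depends only on $n$ and $p$. Define
$$R:=m+c(q+1),\qquad \Delta:=1/R,\qquad P:=5q+4,\qquad J:=P(R+1)+2,$$
$$\varepsilon:=10^{-4}/J,\qquad \tau:=10^{-5}\varepsilon\Delta,\qquad \eta:=10^{-4}\tau,\qquad K:=1/\eta,\qquad L:=2K .$$
These numbers and their inverses are polynomial.

**State variables.** The state consists of a clock $\theta\in\mathbb R/P\mathbb Z$, a logarithmic scale $v\in\mathbb R$, and a register $w\in\mathbb R^{n-2}$. One revolution of the clock is a *round*. Round $k\in\{0,\dots,R\}$ is represented by $w_k:=k\Delta\mathbf e_1$. In that round we write $d:=w-w_k$.

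The rounds $m,\dots,R-1$ form $q+1$ consecutive blocks of length $c$. In each block, the $c$ clauses are assigned to the rounds in order.

**Cutoff functions.** All cutoffs are built by rescaling one nondecreasing $C^\infty$ step function, which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We choose it so that it and its derivative $b$ are computable in polynomial time. We use the following functions.

- $\alpha(d)\in[0,1]$ equals $0$ for $|d|\le\tau$ and $1$ for $|d|\ge2\tau$.
- Suppose that round $k$ has a clause containing variable $i$ with sign $\sigma$. Then $\beta_{k,i}(d)\in[0,1]$ equals $1$ for $\sigma[d]_1\le\tau/40$ and $0$ for $\sigma[d]_1\ge\tau/20$. Otherwise $\beta_{k,i}:=0$.
- $\chi(v)\in[0,1]$ equals $1$ for $v\le2.2$ and $0$ for $v\ge2.4$.
- $\nu(v)\in[-1,1]$ equals $-1$ for $v\le1$ and $1$ for $v\ge2$.

**Slots.** A round consists of the slots $\theta\in[j,j+1]$ for $j=1,\dots,P$. Each slot has a field $H_j(v,w)$ from Table 1. The first five rows occur in order for $i=1$, then for $i=2$, and so on up to $i=q$. The first three of these rows form *neck* $i$. One closing slot, one increment slot, and two idle slots follow. Thus $\theta\in[-1,1]$ is idle.

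**Table 1.** Fields of the slots.

| Slot | $H_j(v,w)$ |
|---|---|
| contraction | $-m\,(1-e^{-v},\ e^{-v}w)$ |
| waist | $(0,\ 0)$ |
| expansion | $+m\,(1-e^{-v},\ e^{-v}w)$ |
| test $i$ | $(7\alpha(d)+\beta_{k,i}(d),\ 0)$ |
| rounding | $(0,\ -Kd)$ |
| closing, $k<m$ | $(-1,\ 0)$ |
| closing, $m\le k<R$ | $(-Kv\chi(v),\ 0)$ |
| closing, $k=R$ | $(2L\nu(v),\ 0)$ |
| increment | $(0,\ \Delta\mathbf e_1)$ |
| idle | $(0,\ 0)$ |

The test, rounding, and closing formulas depend on $k$. We multiply each by a cutoff that equals $1$ for $|w-w_k|\le\Delta/4$ and $0$ for $|w-w_k|\ge\Delta/3$, and we sum over $k$. On slot $j$, set
$$H(\theta,v,w):=b(\theta-j)H_j(v,w).$$
Since $\int b=1$, each slot executes the time-one map of $H_j$.

**Embedding.** Let $B\ge1$ be a constant multiple of $K$ that bounds $|H|$ for $v\ge-2$ and $w\in[-7,7]^{n-2}$. Put $A:=100B$ and $\varsigma:=\eta^2/(4AL)$. We use the coordinates
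$$[x]_1=-1+r\cos\tfrac{2\pi\theta}{P},\qquad [x]_2=r\sin\tfrac{2\pi\theta}{P},\qquad ([x]_3,\dots,[x]_n)=w,\qquad r=2-\varsigma(v-m).$$
Three further cutoffs are needed.

- $\psi(v)$ is nondecreasing. It equals $-A$ for $v\le-1$, $0$ on $[-1/2,L-1]$, and $A$ for $v\ge L$.
- $\zeta(v)\in[0,1]$ equals $0$ for $v\le-2$ and $1$ for $v\ge-1$.
- $\omega(v)\in[0,1]$ equals $1$ for $v\le L+1$ and $0$ for $v\ge L+2$.

Define
$$\hat f:=\omega(v)\big(\partial_\theta+\zeta(v)H+\psi(v)\partial_v\big)-(1-\omega(v))\,x. \tag{1}$$
We multiply (1) by a fixed cutoff that equals $1$ on $[-6,6]^n$ and $0$ outside $[-7,7]^n$.

We have $r\ge1.9$ wherever $\omega\ne0$. Hence $\hat f$ is smooth, $\hat f(0)=0$, and $\|\hat f\|_p$ is polynomial. Let $f$ be $\hat f$ divided by a fixed power of $m$ such that $\|f\|_p\le1$. The explicit formulas give polynomial-time evaluation. The division rescales time and errors only polynomially, so we work with $\hat f$.

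### 3.3 Key lemmas

**Lemma 1 (Reduction to the clocked system).** There is $\delta>0$, with $1/\delta$ polynomial, such that the following hold for every $C^1$ field $g$ with $|g-\hat f|\le\delta$ and $|Dg-D\hat f|\le\delta$ on $\mathbb X$.

(a) Every point of $\mathbb X_{\rm A}$ with $v<L$ has $v\ge m$, $|w|\le\eta$, and $|\theta|\le1$.

(b) A solution that reaches $\{v\ge L,\ |w|\le2\}$ then stays in $\mathbb X$ and eventually stays in $\mathbb X_{\rm T}$. It converges to $0$ if $g(0)=0$.

(c) On $\Sigma:=\{-1\le v\le L+1,\ |w|\le3\}\subset\mathbb X$, we have $\dot\theta\ge1/2$ and
$$\frac{d(v,w)}{d\theta}=H+(\psi(v),0)+u(\theta,v,w),\qquad |u|\le\eta^2,\qquad \Big|\frac{\partial u}{\partial(v,w)}\Big|\le\eta^2 . \tag{2}$$

*Proof.* See Appendix A. ∎

Fix such a field $g$ for the next two lemmas.

**Lemma 2 (A neck acts as a fixed translation).** For each $i$, there is $s_i=(s_i^0,s_i')\in\mathbb R\times\mathbb R^{n-2}$, independent of the solution and the round, with $|s_i|\le\eta e^m$ and the following property. Put
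$$\ell_i(k):=s_i'-s_i^0w_k .$$
Suppose that a solution enters neck $i$ at $(v,w)$ with
$$-0.1\le v<L,\qquad |w-w_k|\le2\eta,\qquad |s_i|e^{-v}\le\varepsilon . \tag{3}$$
Then it stays in $\Sigma$ until it either reaches $v=L$ with $|w|\le2$, or leaves the neck at a point $(v^+,w^+)$ satisfying
$$v^+\ge v-3\varepsilon,\qquad w^+-w_k=\gamma e^{-v}\ell_i(k)+\xi,\qquad \gamma\in[\tfrac12,2],\qquad |\xi|\le10\eta . \tag{4}$$

*Proof.* See Appendix B. ∎

The last condition in (3) is the critical one, because $s_i$ may be exponentially large. The system maintains this condition by itself.

**Lemma 3 (Automatic ranging).** Follow a solution from a point of $\mathbb X_{\rm A}$ with $v<L$ until $v$ reaches $L$ or the closing slot of round $R$ begins. The solution stays in $\Sigma$, and the following hold.

(a) Condition (3) holds at every neck. Outside the necks $|w|\le2$, and $|d|\le5\varepsilon<\Delta/4$ in all test, rounding, and closing slots.

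(b) Throughout test $i$ of round $k$, $d$ has the form given in (4), with $|\xi|\le11\eta$.

(c) Count each neck as one step. Apart from a total loss of at most $10^{-3}$, $v$ decreases only in closing slots. There it decreases by at most $1$ if $k<m$, and only while $0<v<2.4$ if $m\le k<R$. In particular, $v\ge-10^{-3}$ outside the necks.

*Proof.* See Appendix C. ∎

### 3.4 Proof of Theorem 1

**Statement (i).** By Lemmas 1–3, it suffices to show that every solution from $\mathbb X_{\rm A}$ reaches $v\ge L$ by the end of the closing slot of round $R$. Suppose that one does not.

Let $a_i(k):=1$ if $[\ell_i(k)]_1\ge0$, and let $a_i(k):=-1$ otherwise. Since $\ell_i$ is affine in $k$, each $a_i(k)$ changes at most once. Hence the assignment $a(k)$ is constant on one of the $q+1$ blocks. As $\varphi$ is unsatisfiable, this assignment violates the clause of some round $k$ in that block.

Consider a variable $i$ of this clause, with sign $\sigma$. We have $\sigma[\ell_i(k)]_1\le0$. Lemma 3(b) gives $\sigma[d]_1\le11\eta\le\tau/40$ throughout test $i$, so $\beta_{k,i}=1$ there.

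The three tests therefore add at least $3$ to $v$. By Lemma 3(c), $v\ge2.99$ at the start of this closing slot and of every later one. In the closing slot of round $R$, the register moves by at most $\eta^2$ and $\nu(v)=1$. This slot takes $v$ up to $L$, which is a contradiction.

**Statement (ii).** The waist slot of neck $i$ contains an open interval of length $1/(\#S+1)$ that contains the $\theta$-coordinate of no point of $S$. Let $b_i(\theta)$ be a rescaled copy of $b$ on this interval, with integral one. Define
$$\hat g_a:=\hat f+\frac{\tau}{2}e^{-m}\,\omega(v)\sum_{i=1}^qa_ib_i(\theta)\,\mathbf e_3 ,$$
with the same outer cutoff as in (1). Normalize it in the same way as $\hat f$ to obtain $g_a$. The added term vanishes on $S$. Its $C^p$ norm is at most a polynomial times $e^{-m}(\#S+1)^{p+1}$, which gives the stated bound.

The contraction slot multiplies $(e^v-1,\ e^vw)$ by $e^{-m}$, and the expansion slot multiplies it by $e^m$. Hence, for $0\le v\le m$, neck $i$ of $\hat g_a$ preserves $v$ and acts by
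$$w\mapsto w+\frac{\tau}{2}a_i\big(e^{-v}+e^{-m}(1-e^{-v})\big)\mathbf e_1 . \tag{5}$$
The factor in parentheses lies in $[e^{-v},1]$.

Start at $(\theta,v,w)=(0,m,0)$, which is the point $x=\mathbf e_1\in\mathbb X_{\rm A}$. Rounding keeps $|d|\le\eta$ at every neck entrance. By (5), $|d|\le\tau$ in every test, so $\alpha=0$. Thus $v=0$ after the first $m$ rounds.

Suppose that a clause round starts with $v\in[0,0.01]$ and that $a$ satisfies its clause. At the neck of a true literal we have $v\le2.01$, so (5) gives
$$\sigma[d]_1\ge\tfrac{\tau}{2}e^{-2.01}-\eta>\tau/20 .$$
This literal adds nothing to $v$. Hence $v\in[0,2.01]$ when the closing slot begins, and that slot returns $v$ to $[0,0.01]$.

If $a$ satisfies $\varphi$, this applies in every clause round. For an arbitrary $\varphi$, it applies if we switch in each clause round to an assignment satisfying the current clause.

In both cases, the closing slot of round $R$ takes $v$ down to $-1$. From then on $\dot v\le-A+B$, so $r$ increases at rate at least $\varsigma A/2$. The solution reaches the boundary of $[-5,5]^n$ in polynomial time. ∎

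## 4 Solutions to Problems 1 and 2

### 4.1 Overview

The following standard estimate connects Theorem 1 with sampling. Its first bound is the second-order margin. Its second bound is the information that a tube discards.

**Lemma 4 (Errors on a grid).** Let $\|g-f\|_2\le M'$ with $M'\ge1$. Suppose that $|g-f|\le h^2$ on a uniform grid of spacing $h$ in $[-4,4]^n$. Then, on this cube,
$$|g-f|\le C_nM'h^2,\qquad |Dg-Df|\le C_nM'h,$$
where $C_n$ depends only on $n$.

*Proof.* Consider one component of $g-f$. On every edge of a grid cell, the mean value theorem gives a point where the derivative along that edge has size at most $2h$. The bound on the second derivatives gives the second estimate on the whole cell. Integration from a vertex gives the first. ∎

### 4.2 Solution to Problem 1: An exponential gap

Let $\varphi_0$ consist of all eight clauses on three variables. It is unsatisfiable. Put $f_m:=f_{\varphi_0,m}$ for $m\ge8$.

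**Theorem 2 (Exponential sample gap).** Fix $n\ge3$, $p\ge2$, and $M\ge2$. There is $C_1$ such that, for all large $m$,
$$N_{\rm opt}(f_m)\le m^{C_1},\qquad N_{\rm tube}(f_m)\ge e^{m/(p+2)}-1 .$$
In particular, for some $\gamma>0$ and $N:=m^{C_1}$, stability follows from $N$ samples, while tubes need at least $\exp(N^\gamma)$.

*Proof.* By Lemma 4, a grid with polynomially many points makes every consistent field satisfy the hypothesis of Theorem 1(i). This gives the first bound.

Now let $\#S+1\le e^{m/(p+2)}$. For large $m$, the fields of Theorem 1(ii) satisfy $\|g_a\|_p\le2$, so they belong to $\mathcal G(f_m,S)$. The escaping solution that switches among them solves $\dot x\in\mathbb F_{f_m,S}(x)$. ∎

**Remark 3 (Contribution of Theorem 2).** The lower bound concerns the smallest valid tube and the best sample locations. Sharper margins, adaptive sampling, and richer Lyapunov functions cannot remove it. Since the offending solution leaves $\mathbb X$, the bound also applies to barrier certificates that only guarantee safety.

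### 4.3 Solution to Problem 2: Hardness for all methods

A *certifier* is an algorithm that may request values of the unknown field at rational points, to any number of bits, paying time for each bit. It is *sound* if it accepts only when every $g$ with $\|g\|_p\le M$ that agrees with the answers, to their stated precision, is stable. It is *efficient* if it accepts every $f$ with $\|f\|_p\le1$ and $N_{\rm opt}(f)<\infty$ in time polynomial in $N_{\rm opt}(f)$, for all valid answers.

**Theorem 3 (Hardness in fixed dimension).** Fix $n\ge3$, $p\ge2$, and $M\ge2$.

(i) Given rational data $(x_j,y_j)$ that are interpolated by some field with $\|g\|_p\le2$, it is coNP-hard to distinguish the following two cases:

- every interpolating field with $\|g\|_p\le M$ is stable;
- some interpolating field with $\|g\|_p\le2$ is not stable.

(ii) If a sound and efficient deterministic certifier exists, then P = NP. If a nondeterministic one exists, then NP = coNP.

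*Proof.* See Appendix D. ∎

**Remark 4 (Contribution of Theorem 3).** Statement (i) allows any fixed ratio between the two derivative bounds, so the hardness is not caused by borderline data. A nondeterministic certifier may guess sample locations, Lyapunov functions, or any other polynomially checkable proof. Unless NP = coNP, no such certificate format always has size polynomial in $N_{\rm opt}$.

### 4.4 Problem 1 for planar systems

**Theorem 4 (Polynomial optimality in the plane).** Let $n=2$, $\|f\|_p\le1$, and $N:=N_{\rm opt}(f)<\infty$. Suppose that, for some $\kappa>0$,
$$|f|\ge\kappa\ \text{ on }\mathbb X\setminus\mathbb X_{\rm T},\qquad x^\top f(x)\le-\kappa\ \text{ on }\partial\mathbb X_{\rm T}. \tag{6}$$
Then
$$N_{\rm tube}(f)\le C_2\,N^{p+1}\kappa^{-(2p+1)},$$
where $C_2$ depends only on $p$ and $M$. A uniform grid achieves this bound.

*Proof.* See Appendix E. ∎

**Remark 5 (The threshold is dimension three).** The fields $f_m$ also satisfy (6), with $1/\kappa$ polynomial in $m$. Indeed, (1) gives $\dot\theta=1$ for $v\le L+1$, $\dot v\ge A/2$ for $L\le v\le L+2$, and $\hat f=-x$ for $v\ge L+2$. Hence the conclusion of Theorem 4 fails for every $n\ge3$, with any polynomial in $N$ and $1/\kappa$.

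## 5 Demonstration with Gaussian process models

### 5.1 Plant system and setting

Let $n\ge3$ and $p=2$. As in [2], suppose that a prior model is known and only a residual is learned. We take $f_m$ as the prior mean. A field $g$ is *admissible* if every component of $g-f_m$ lies in the unit ball of the reproducing kernel Hilbert space of
$$\mathsf k(x,x')=\exp(-|x-x'|^2/2).$$
An observation is a value $g(x_j)$ plus independent standard Gaussian noise. The points $x_j$ may be chosen adaptively. Let $\delta_0\in(0,1/2)$ be the permitted failure probability.

### 5.2 Results

**Theorem 5 (Gap for confidence tubes).** In this setting, the following hold.

(i) There is a test that uses at most $m^{C_3}\log(2/\delta_0)$ observations, where $C_3$ depends only on $n$, with two properties. It accepts each unstable admissible field with probability at most $\delta_0$. It accepts $f_m$ with probability at least $1-\delta_0$.

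(ii) Suppose that a procedure uses at most $e^{m/4}$ observations and returns convex sets $\mathbb F(x)$. Suppose that, for every admissible true field $g$, we have $g(x)\in\mathbb F(x)$ on all of $\mathbb X$ with probability at least $1-\delta_0$. If the true field is $f_m$, then $\dot x\in\mathbb F(x)$ is stable with probability at most $2\delta_0+o(1)$ as $m\to\infty$.

*Proof.* See Appendix F. ∎

Statement (ii) covers every valid tube formed from the GP posterior mean and a multiple of the posterior standard deviation.

## 6 Conclusion

From dimension three on, replacing a smooth model class by its pointwise tube can increase the required data exponentially. No efficient method avoids a superpolynomial cost on all systems unless P = NP. In the plane, under (6), second-order tubes lose only a polynomial amount.

These are worst-case results. The systems are designed for the proof, and the exponent $\gamma$ is small and not optimized. The results concern a prescribed initial set, not global stability. The GP result needs noise and a known prior mean. We have not determined whether the gap can be larger than exponential.

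## Appendix A. Proof of Lemma 1

(a) For $x\in\mathbb X_{\rm A}$, we have $r^2\le2+2[x]_1\le4$, so $v\ge m$. If $v<L$, then $r\ge2-\varsigma L$, and hence $[x]_1\ge1-2\varsigma L$. It follows that
$$[x]_2^2+|w|^2\le4\varsigma L\le\eta^2 .$$
Thus $|w|\le\eta$ and $|\theta|\le P\eta\le1$.

(b) Take $\delta\le\varsigma$, and consider the zone $L\le v\le L+2$, $|w|\le3$. There the field $-x$ has radial component at most $-0.9$, so its $v$-component is at least $0.9/\varsigma\ge A$. The field multiplied by $\omega$ in (1) has $v$-component at least $A-B$.

Solutions of $g$ in this zone therefore satisfy $\dot v\ge A/2$ and $|\dot w|\le5B$. They cross the zone within time $4/A$, during which $w$ changes by at most $0.2$.

The set $Z:=\{v\ge L+2,\ |w|\le3\}\subset\mathbb X$ is convex and contains the ball of radius $0.9$ about the origin. On $Z$ we have $|g(x)+x|\le\delta$. Hence $Z$ is forward invariant and $\frac{d}{dt}|x|\le-|x|+\delta$ there. If $g(0)=0$, then $|g(x)+x|\le\delta|x|$ on $Z$, which gives convergence.

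(c) On $\Sigma$, we have $\hat f=\partial_\theta+H+\psi\partial_v$. In the coordinates $(\theta,v,w)$, the components of $g-\hat f$ and their first derivatives are at most a polynomial times $\delta$. The functions $H$ and $\psi$ have polynomial $C^1$ norms on $\Sigma$. Dividing by $\dot\theta$ gives (2) when $1/\delta$ is a sufficiently large polynomial. ∎

## Appendix B. Proof of Lemma 2

Shift $\theta$ so that the neck occupies $[0,3]$. There
$$H=-\Lambda'(\theta)\,(1-e^{-v},\ e^{-v}w),$$
where $\Lambda$ increases from $0$ to $m$ on $[0,1]$, equals $m$ on $[1,2]$, and decreases to $0$ on $[2,3]$.

**Step 1: Definition of $s_i$.** Put $y:=(e^v-1,\ e^vw)$ and
$$\Omega:=\{-\tfrac12\le v\le L-1,\ |w|\le3\},\qquad \Omega':=\{-\tfrac14\le v\le L-\tfrac32,\ |w|\le2\}.$$
In the coordinate $y$, both sets are closed and convex and contain $0$. On $\Omega$ we have $\psi=0$, and (2) becomes
$$y'=-\Lambda'y+U(\theta,y),\qquad U:=e^v(u_v,\ u_w+wu_v), \tag{7}$$
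where $u=(u_v,u_w)$.

On $\Omega$, we have $|\partial U/\partial(v,w)|\le11\eta^2e^v$ and $|\partial(v,w)/\partial y|\le5e^{-v}$. Thus $U$ is Lipschitz in $y$ with constant $\eta_1:=\eta/100$, and $|U(\theta,0)|\le\eta_1$. Extend $U$ to all $y$ by composing it with the nearest-point projection onto $\Omega$. Both bounds persist.

Let $\Phi$ be the solution map of the extended equation from $\theta=0$ to $\theta=3$, and put $s_i:=\Phi(0)$. The map $\Phi$ is the same in every round because $g$ is time invariant.

For two solutions $y$ and $\tilde y$, the function $z=e^{\Lambda}(y-\tilde y)$ satisfies $|z'|\le\eta_1|z|$. Since $\Lambda(0)=\Lambda(3)=0$, Gronwall's inequality gives
$$\Phi(y)=y+s_i+\varrho,\qquad |\varrho|\le4\eta_1|y| . \tag{8}$$
For a single solution, $z=e^\Lambda y$ satisfies
$$|z'|\le\eta_1(e^\Lambda+|z|). \tag{9}$$
Taking $y(0)=0$ gives $|s_i|\le4\eta_1e^m\le\eta e^m$.

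**Step 2: Entrance with $v\le L-2$.** By (3), $|y|\le3e^v$, so $|\varrho|\le\eta e^v$. Write $\varrho=(\varrho^0,\varrho')$. Equation (8) reads
$$e^{v^+}(1,w^+)=e^v(1,w)+s_i+\varrho .$$
Put $\gamma:=e^{v-v^+}$. Then $|1/\gamma-1|\le\varepsilon+\eta$, and
$$w^+-w_k=\gamma\big(e^{-v}\ell_i(k)+(w-w_k)+e^{-v}(\varrho'-\varrho^0w_k)\big).$$
Since $|w_k|\le1$, this proves (4) for the extended equation. It also shows that $y(0)$ and $y(3)$ lie in $\Omega'$.

It remains to check that this solution stays in $\Omega$, so that it is the true solution. On $[0,2]$, $\Lambda$ is nondecreasing, and (9) gives
$$|y(\theta)-\bar y|\le3\eta_1(1+|\bar y|),\qquad \bar y:=e^{-\Lambda(\theta)}y(0).$$
By convexity, $\bar y\in\Omega'$. Let $(\bar v,\bar w)$ be its coordinates. Then $1+|\bar y|\le5e^{\bar v}$, so the vector $e^v(1,w)$ at time $\theta$ is within $15\eta_1e^{\bar v}$ of $e^{\bar v}(1,\bar w)$. Hence $y(\theta)\in\Omega$. On $[2,3]$, apply the same argument backward from $y(3)$.

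**Step 3: Entrance with $v>L-2$.** During the neck, $v\ge L-3-m\ge K$ and $\psi\ge0$. The terms containing $e^{-v}$, together with $u$, change each of $v$ and $w$ by at most
$$4me^{-K}+3\eta^2\le\eta .$$
The remaining term $-\Lambda'$ in the equation for $v$ has integral zero.

Thus $|w|\le2$ throughout. If $v$ does not reach $L$, then $v^+\ge v-\eta$ and $|w^+-w_k|\le3\eta$. At the entrance, $e^{-v}|\ell_i(k)|\le2\eta e^{m-v}\le\eta$. Hence (4) holds with $\gamma=1$. ∎

## Appendix C. Proof of Lemma 3

We use induction over the successive neck passages. Assume that (3) held at all earlier ones. We verify (a)–(c) up to the next entrance.

**The register.** Since $|\ell_i(k)|\le2|s_i|$, (4) gives $|d|\le4\varepsilon+10\eta$ after a neck. The test changes $w$ by at most $\eta^2$, which proves (b). Rounding keeps $|d|\le5\varepsilon$ and ends with
$$|d|\le5\varepsilon e^{-K}+\eta^2\le\eta .$$
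At most four more slots precede the next neck. Each adds an error of at most $\eta^2$, and the increment slot moves $w_k$ to $w_{k+1}$. Thus $|d|\le2\eta$ at the next entrance. For the first entrance, this follows from Lemma 1(a). In particular, Table 1 applies with the correct value of $k$.

**Losses in $v$.** We have $\psi\ge0$ while $v\ge-1/2$. A neck loses at most $3\varepsilon$, and $u$ loses at most $\eta^2$ in any other slot. The total is at most $3\varepsilon J<10^{-3}$. Statement (c) now follows from Table 1 and the initial bound $v\ge m$.

Let $v_k$ be the value of $v$ at the start of round $k$. By (c), $v\ge v_k-10^{-3}$ at every neck entrance of that round. A closing slot with $k<R$ loses at most $2.5$, so
$$v_{k+1}\ge v_k-3 . \tag{10}$$

**The relative size of the translations.** Choose $i_*$ maximizing $|s_i|$, and put $\bar s:=|s_{i_*}|$. If $\bar s=0$, nothing remains to be proved. Otherwise define
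$$v_*:=\log\frac{\bar s\,\Delta}{30\tau}.$$
Since $\bar s\le\eta e^m$, we have $v_*\le m-1\le v_0$.

Call round $k$ *informative* if $|\ell_{i_*}(k)|\ge\bar s\Delta/5$. At least one of any two consecutive rounds is informative. Indeed, suppose that $|\ell_{i_*}(k)|$ and $|\ell_{i_*}(k+1)|$ are both at most $\mu$. Subtraction gives $|s_{i_*}^0|\le2\mu/\Delta$. Then $|s_{i_*}'|\le3\mu/\Delta$, so $\bar s\le5\mu/\Delta$.

Consider a completed informative round $k<R$. Either $v\ge v_*$ at the entrance of neck $i_*$, or (b) gives
$$|d|\ge\tfrac12e^{-v_*}\frac{\bar s\Delta}{5}-11\eta=3\tau-11\eta\ge2\tau$$
throughout test $i_*$. In the second case $\alpha=1$, and the test adds at least $7$ to $v$. In both cases,
$$v_{k+1}\ge\min\{v_*,\ v_k+7\}-3 . \tag{11}$$

A round that is not informative is either the first round or follows an informative one. By (10), (11), and induction, $v_{k+1}\ge v_*-3$ after an informative round, and $v_{k+1}\ge v_*-6$ after any round. At the next neck entrance, therefore,
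$$\bar s\,e^{-v}\le\frac{30\tau}{\Delta}e^{6.001}<\varepsilon .$$
This establishes (3) and closes the induction. ∎

## Appendix D. Proof of Theorem 3

Given $\varphi$, let $m:=\max\{q,c,m_0\}$ for a sufficiently large constant $m_0$, and put $f:=f_{\varphi,m}$. Choose a uniform grid $S_0$ of polynomial size and spacing $h$, fine enough that Lemma 4 with $M'=M+1$ implies the hypothesis of Theorem 1(i).

(i) At the points $x_j\in S_0$, compute rational approximations $y_j$ of $f(x_j)$. Using disjoint bumps of radius $h/3$, construct a field $z$ with $z(x_j)=y_j-f(x_j)$. Polynomially many bits suffice to ensure
$$\|z\|_p\le\min\{h^2,\ e^{-3m^C}\}.$$
The data are computed in polynomial time and are interpolated by $f+z$.

If $\varphi$ is unsatisfiable, Lemma 4 and Theorem 1(i) give the first case.

If $a$ satisfies $\varphi$, take $g_a$ from Theorem 1(ii) with $S=S_0$. The field $g_a+z$ interpolates the data and has norm at most $2$. By Gronwall's inequality, adding $z$ moves the escaping solution by at most $e^{-3m^C}e^{2m^C}<1$ up to time $m^C$. The solution still leaves $\mathbb X$, which gives the second case.

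(ii) If $\varphi$ is unsatisfiable, then $N_{\rm opt}(f)\le\#S_0$. Run the certifier for the corresponding polynomial time, answering its queries by evaluating $f$. By efficiency, it accepts when $\varphi$ is unsatisfiable.

Suppose that $a$ satisfies $\varphi$ and that some run accepts. Let $S$ be the set of points queried in that run. Its size is polynomial, so Theorem 1(ii) applies. The field $g_a$ agrees with all the answers, has norm at most $2$, and is not stable. This contradicts soundness.

Hence unsatisfiability lies in P for a deterministic certifier, and in NP for a nondeterministic one. ∎

## Appendix E. Proof of Theorem 4

Symbols introduced here are local to this appendix. Let $S$ attain $N_{\rm opt}(f)=N$. We have $N\ge1$, since the zero field is not stable. Let $f^\perp$ be $f$ rotated by $\pi/2$, and put $r:=\kappa^2/(320N)$.

Mollifying the indicator of $\{\operatorname{dist}(\cdot,S)\ge r/2\}$ at scale $r/4$ gives a function $\rho$ with values in $[0,1]$. It vanishes on $S$, equals $1$ where $\operatorname{dist}(\cdot,S)\ge r$, and has $\|\rho\|_p=O(r^{-p})$. Take $\lambda_0:=c_pr^p$ with a sufficiently small constant $c_p\in(0,1]$. Then
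$$f_\lambda:=f+\lambda\rho f^\perp\in\mathcal G(f,S)\qquad\text{for }|\lambda|\le\lambda_0 .$$
All these fields are stable. Since $\lambda_0\le\kappa$, they point strictly into $\mathbb X_{\rm T}$ on its boundary.

**Step 1: Time-varying rotations are stable.** Consider
$$\dot x=f+\mu(t)\rho f^\perp,\qquad |\mu(t)|\le\lambda_0/2, \tag{12}$$
with measurable $\mu$. The target is forward invariant, so let the initial state be $x_0\in\mathbb X_{\rm A}\setminus\mathbb X_{\rm T}$.

For $a>0$, let $\Gamma(\lambda,s)$ be the solution of $f_\lambda$ at time $s$ from $x_0+a\lambda f^\perp(x_0)$. By compactness in $\lambda$, if $a$ is small, each of these solutions stays in $\mathbb X$ until it crosses $\partial\mathbb X_{\rm T}$. By transversality, the crossing time $T(\lambda)>0$ is $C^1$. Thus
$$Q:=\{|\lambda|\le\lambda_0,\ 0\le s\le T(\lambda)\}$$
is a closed topological disc with $\Gamma(Q)\subset\mathbb X$.

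The function $W:=\det(\partial_s\Gamma,\partial_\lambda\Gamma)$ is positive at $s=0$ for small $a$. The variational equation gives
$$\partial_sW=(\operatorname{div}f_\lambda)W+\rho|f|^2 .$$
Hence $W>0$ on $Q$, and $\Gamma$ is a local $C^2$ diffeomorphism near $Q$.

Let $G$ be the pullback of $f^\perp$ under $\Gamma$. Its $\lambda$-component is $|f|^2/W>0$. The solution of (12) is the image under $\Gamma$ of the curve from $(0,0)$ with velocity
$$\partial_s+(\mu-\lambda)\rho\,G . \tag{13}$$
Along this curve, $\dot\lambda$ is a nonnegative multiple of $\mu-\lambda$, so $|\lambda|\le\lambda_0/2$. For small $a$, (13) points strictly into $Q$ on the edge $s=0$. It points strictly out of $Q$ on the edge $s=T(\lambda)$. It therefore suffices to exclude a curve that stays in $Q$ forever.

Such a curve would have an accumulation point. This point is interior, because $|\lambda|\le\lambda_0/2$ and (13) is uniformly transverse to the other two edges. The integral curve of $G$ through the point reaches $\partial Q$ in both directions, since $\lambda$ increases along it at a rate bounded below. This arc separates $Q$.

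The velocities (13) are bounded and uniformly transverse to $G$, always with the same orientation. The curve would therefore cross the separating arc infinitely often in one direction and never in the other. This is impossible, so (12) is stable.

**Step 2: Small disturbances reduce to rotations.** Put $\varepsilon_0:=\kappa\lambda_0/(136N)$, and let $|\dot\gamma-f(\gamma)|\le\varepsilon_0$. Consider a time window of length $\ell\in[\kappa/20,\kappa/10]$ during which $\gamma\in\overline{\mathbb X}\setminus\mathbb X_{\rm T}$.

In this window, $f(\gamma)$ varies by at most $\kappa/5$. Hence $\gamma$ advances in a fixed direction with speed at least $\kappa/2$. The times at which it is within $2r$ of a given sample lie in an interval of length $8r/\kappa$. These $N$ intervals have total length at most $\ell/2$. There is thus an interval $I$ of length at least $\ell/(4N)$ on which $\operatorname{dist}(\gamma,S)\ge2r$.

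Let $\xi_0$ and $\xi_1$ be the solutions of $\dot x=f(x)$ that agree with $\gamma$ at the start and at the end of the window, respectively. Both stay within $2\varepsilon_0\ell\le r$ of $\gamma$. Put
$$\xi:=(1-\beta)\xi_0+\beta\xi_1,$$
where $\beta$ equals $0$ before $I$, equals $1$ after $I$, and is affine on $I$.

Then $\xi$ has the same endpoints as $\gamma$ and solves $\dot\xi=f(\xi)$ outside $I$. On $I$,
$$\rho(\xi)=1,\qquad |f(\xi)|\ge\kappa/2,\qquad |\dot\xi-f(\xi)|\le17N\varepsilon_0 .$$
Consequently $\dot\xi=(1+a_1)f+a_2f^\perp$ on $I$, with $|a_1|,|a_2|\le\lambda_0/4$. After a change of time, $\xi$ solves (12).

**Step 3: Conclusion.** Let $\gamma$ start in $\mathbb X_{\rm A}$. By (6), it cannot leave $\mathbb X_{\rm T}$ after entering it.

Suppose that $\gamma$ reaches $\partial\mathbb X$. This takes time at least $3/2$, so the preceding time interval splits into windows as in Step 2. Concatenation gives a solution of (12) that reaches $\partial\mathbb X$, contradicting Step 1.

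If $\gamma$ stays in $\mathbb X\setminus\mathbb X_{\rm T}$ forever, concatenation gives a solution of (12) that lies outside $\mathbb X_{\rm T}$ at arbitrarily late times. This again contradicts Step 1.

Hence the inclusion $|\dot x-f(x)|\le\varepsilon_0$ is stable. By Lemma 4, a planar grid with $O(M/\varepsilon_0)$ points has a tube contained in this inclusion on $\overline{\mathbb X}$. Finally, $1/\varepsilon_0=O(N^{p+1}\kappa^{-(2p+1)})$. ∎

## Appendix F. Proof of Theorem 5

(i) The reproducing property bounds $\|g-f_m\|_2$ by a constant for all admissible $g$. Choose a grid of polynomial size and spacing $h$ for which Lemma 4 implies the hypothesis of Theorem 1(i).

Average repeated observations at each grid point. By Gaussian tail bounds, $m^{C_3}\log(2/\delta_0)$ observations make all the averages accurate to $h^2/2$ with probability at least $1-\delta_0$. Accept if all of them are within $h^2/2$ of $f_m$. On the accuracy event, $f_m$ is accepted, and every accepted admissible field is stable.

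(ii) Put $\varepsilon_1:=e^{8n}m^Ce^{-m/4}$ and
$$g^\pm:=f_m\pm\varepsilon_1\mathsf k(\cdot,0)\,\mathbf e_3 .$$
These fields are admissible for large $m$. By the chain rule, the relative entropy between the observation laws under $f_m$ and under $g^\pm$ is at most $e^{m/4}\varepsilon_1^2/2=o(1)$. By Pinsker's inequality, their total variation distance is $o(1)$.

Under $f_m$, therefore, $\mathbb F(x)$ contains both $g^+(x)$ and $g^-(x)$ on all of $\mathbb X$ with probability at least $1-2\delta_0-o(1)$.

We have $\mathsf k(x,0)\ge e^{-8n}$ on $\mathbb X$. On this event, convexity shows that $\mathbb F(x)$ contains $g_a(x)$ for all the fields of Theorem 1(ii) with $S=\emptyset$. The escaping switched solution then solves the inclusion until it reaches $\partial\mathbb X$. ∎
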